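# An Order-Optimal Loss for Wasserstein Contextual Scenario Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual scenario generation learns a map from side information to $K$ scenarios for a two-stage stochastic program. For Lipschitz recourse, decision quality is governed by the Wasserstein distance to the conditional distribution. That distance cannot be evaluated from one outcome per context, so kernel losses are used instead. We determine how well any loss function can replace it. For bounded outcomes in $\mathbb R^p$, we give an explicit loss whose population minimizer over any hypothesis class has 1-Wasserstein error at most a tolerance $\eta$ plus a factor of order
$$\sqrt{\log(1/\eta)\,\min\{\log K,\ p\log(1/\eta)\}}$$
times the best 2-Wasserstein error in the class. No loss has a factor of smaller order when $p\ge128$ and $1/K\le\eta\le\eta_0$, where $\eta_0$ is an absolute constant. Every kernel loss has a factor of order at least $\sqrt K$ when $K\le 2^p$ and $\eta\le 1/32$. We also prove a finite-sample regret bound that holds simultaneously for all two-stage programs with Lipschitz recourse, including those with integer first-stage variables.

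## 1 Introduction

A two-stage stochastic program (2SP) commits to a decision $y$ before an outcome $\omega\in\Omega\subset\mathbb R^p$ is revealed, and then pays a recourse cost $Q(y,\omega)$. When a context $x$ is observed first, the problem is
$$\min_{y\in\mathcal Y}\ h(y)+\mathbb E_{\omega\sim\mathbb P_{\omega|x}}[Q(y,\omega)].\tag{2SP}$$

Islip, Kwon, Bae and Kim [1] introduced contextual scenario generation (CSG) for this problem. A learned map $f:\mathcal X\to\Omega^K$ produces $K$ scenarios, and (2SP) is solved with $\mathbb P_{\omega|x}$ replaced by $\nu_{f(x)}=\frac1K\sum_k\delta_{f_k(x)}$. We take $K\geq2$ and make the following assumptions.

**Assumption 1.** The set $\Omega$ is compact and convex, and is scaled to have Euclidean diameter at most one.

**Assumption 2.** The data are $n$ independent copies $(x^{(i)},\omega^{(i)})$ of $(x,\omega)$.

Suppose that $Q(y,\cdot)$ is $L$-Lipschitz for every $y$. The true and surrogate objectives then differ by at most $L\,W_1(\mathbb P_{\omega|x},\nu_{f(x)})$, where $W_q$ is the Wasserstein distance of order $q$. Every optimal solution of the surrogate problem therefore has regret, meaning excess cost in (2SP), at most
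$$2L\,W_1(\mathbb P_{\omega|x},\nu_{f(x)}).\tag{1}$$
At each context some program attains this bound. For an optimal Kantorovich potential $\phi$, take $\mathcal Y=\{-1,1\}$, $Q=Ly\phi(\omega)$ and $h=-Ly\int\phi\,d\nu_{f(x)}$. Thus $W_1$ is exactly the criterion for scenarios that must serve all Lipschitz programs.

**A Motivating Example:** A newsvendor sees one demand for each day's context. The obvious way to train for Wasserstein accuracy is to minimize the average of $W_2^2(\delta_\omega,\nu_{f(x)})=\frac1K\sum_k\|f_k(x)-\omega\|^2$. Its minimizer places all $K$ scenarios at the conditional mean. The vendor then orders the mean demand, however large $K$ and $n$ are.

Islip et al. avoid this collapse with the maximum mean discrepancy (MMD), which can be minimized from joint samples. They describe its use in place of the Wasserstein distance as a heuristic, and list the choice of distance as future work. We ask how much Wasserstein accuracy must be lost by training with a loss function, and which loss loses the least.

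### Contributions

- We give a strictly proper loss whose excess risk is at most $W_2^2$ and, for $K$ scenarios, controls $W_1$ up to logarithmic factors and an additive tolerance (Theorem 1). The bounds do not depend on $p$, and no density is assumed.
- We determine, up to absolute constants, the best factor by which any loss can bound the $W_1$ error of its minimizer in terms of the best available $W_2$ error (Theorem 2). The result is sharp in $K$, $p$ and the tolerance $\eta$ when $p\ge128$ and $1/K\le\eta\le\eta_0$.
- At a fixed small tolerance and for $K\le2^p$, the factor is of order at least $\sqrt K$ for every kernel, against $\sqrt{\log K}$ for the proposed loss (Proposition 3). The use of two different Wasserstein orders is necessary (Proposition 4).
- We bound the regret of the empirical risk minimizer against the true conditional optimum, for all Lipschitz 2SPs at once (Theorem 5).

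### Structure of the paper

Section 2 reviews earlier work. Section 3 defines the approximation factor and the loss. Section 4 states the guarantees and lower bounds, and Section 5 concludes. The longer proofs are in the Online Supplement (OS), which follows the references.

## 2 Related Works

### 2.1 Scenario Generation

Stability bounds such as (1) are the classical basis of scenario reduction [2, 3], whose worst-case limits are studied in [4]. These methods take the distribution as input. In the contextual setting, Homem-de-Mello et al. [5] learn a single scenario for a given program, and Islip et al. [1] learn $K$ scenarios by a distributional or a problem-driven method. We study the distributional method. Its guarantees in [1] concern the generalization of the MMD loss and do not bound regret.

### 2.2 Scoring Rules and Wasserstein Distances

A loss for probability forecasts is *proper* if the true distribution minimizes its expectation [6]. Kernel losses are proper, whereas sampled Wasserstein distances have biased gradients [7]. Known comparisons between the two deteriorate with the dimension. For a bounded kernel, Vayer and Gribonval [8] show that $W_1\le C\,\mathrm{MMD}^{\delta}$ can hold for all distributions on a ball only if $\delta\le2/p$. Kunkel, Trabs and Gneiting [9] place the square root of a Fourier divergence between $W_1$ and $W_1^{2/(p+2)}$, for boundedly supported measures with square-integrable densities.

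Tournament estimators obtain constant approximation factors by testing candidates against one another [10]. They do not minimize an average loss, and our lower bounds do not apply to them.

### 2.3 Gaussian Smoothing

Our loss is built from known parts. Scores of noise-convolved forecasts appear in [11, 12], and relative entropies integrated over noise levels appear in [13]. We use Verdú's formula for mismatched estimation [14] and Eldan's stochastic localization [15].

Multiscale bounds on $W_1$ are also standard [16]. The closest precedent for Theorem 1(ii) is the scale-by-scale Girsanov argument of Oko, Akiyama and Suzuki [17] for diffusion models in fixed dimension. Other Wasserstein bounds for score matching require Lipschitz, concentration or dissipativity conditions [18, 19]. Alberts, Xu and Ye [20] prove that a related localization distance is topologically equivalent to $W_2$ on compact sets.

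What is new here is a two-sided comparison governed by the number of scenarios, together with a matching lower bound over all losses.

## 3 Proposed Methodology

### 3.1 Preliminaries: The Approximation Factor of a Loss

For a scenario map $f$, define
$$\mathcal W_q(f)=\big(\mathbb E_x\,W_q^q(\mathbb P_{\omega|x},\nu_{f(x)})\big)^{1/q}.$$
A *loss* is any measurable function $\ell:\Omega^K\times\Omega\to\mathbb R$ that is bounded below. It need not be proper, continuous or computable. Its risk is $\mathcal L(f)=\mathbb E\,\ell(f(x),\omega)$.

**Definition 1.** The *approximation factor* $\kappa(\ell,\eta)$ is the infimum of all $\kappa$ such that, for every joint law of $(x,\omega)$ and all scenario maps $f$ and $g$,
$$\mathcal L(g)\le\mathcal L(f)\quad\Longrightarrow\quad \mathcal W_1(g)\le\kappa\,\mathcal W_2(f)+\eta .$$

The implication says that every risk minimizer $\hat f$ over every class $\mathcal F$ satisfies $\mathcal W_1(\hat f)\le\kappa\inf_{f\in\mathcal F}\mathcal W_2(f)+\eta$. Propriety alone gives no such guarantee, because $K$ scenarios rarely represent the conditional distribution exactly.

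### 3.2 The Multiscale Loss

Let $Z$ be a standard Gaussian vector in $\mathbb R^p$. For a probability measure $\nu$ on $\Omega$ and $s>0$, put
$$\ell_s(\nu,\omega)=-\frac2s\,\mathbb E_Z\log\int\exp\Big(\sqrt s\,\langle Z,\zeta-\omega\rangle-\frac s2\|\zeta-\omega\|^2\Big)\,\nu(d\zeta).$$
This is a rescaled logarithmic score, computed after adding Gaussian noise of variance $1/s$ to both the forecast and the outcome. Given integers $N\ge2$ and $J\ge0$, set $s_j=4^j\log N$ and
$$\ell_{\rm MS}(\nu,\omega)=\frac1{J+2}\Big[\operatorname{dist}(\omega,\operatorname{supp}\nu)^2+\sum_{j=0}^J\ell_{s_j}(\nu,\omega)\Big].\tag{MS}$$

We apply (MS) to a tuple of scenarios through its empirical measure. For one scenario it is the squared error. For $K$ scenarios, one draw of $Z$ gives an unbiased estimate from $K$ inner products, $K$ distances, $J+1$ log-sum-exp operations and one minimum. A stochastic gradient with respect to the scenarios therefore costs $O(K(p+J))$ operations.

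Define the excess risk
$$D(P,\nu)=\mathbb E_{\omega\sim P}\big[\ell_{\rm MS}(\nu,\omega)-\ell_{\rm MS}(P,\omega)\big].$$

**Theorem 1.** *Under Assumption 1, $\ell_{\rm MS}$ takes values in $[0,1]$. For all probability measures $P$ and $\nu$ on $\Omega$:*

*(i) $0\le D(P,\nu)\le W_2^2(P,\nu)$, and $D(P,\nu)=0$ only if $P=\nu$.*

*(ii) If $\operatorname{supp}\nu$ is covered by at most $N$ closed balls of radius $2^{-J}$ centered in $\Omega$, then*
$$W_1(P,\nu)\le38\sqrt{(J+2)\log N\cdot D(P,\nu)}+24\cdot2^{-J}.$$

The proof is in Section OS-1. The covering condition holds with $N=K$ for any $K$ scenarios, with arbitrary weights. By a volume argument, it holds with $N=(3\cdot2^J)^p$ for every $\nu$.

## 4 Performance Guarantees

### 4.1 The Optimal Approximation Factor

Write
$$\Psi=\sqrt{\log(1/\eta)\,\min\{\log K,\ p\log(1/\eta)\}}.$$

**Theorem 2.** *There are absolute constants $c,C,\eta_0>0$ with the following properties.*

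*(i) Under Assumption 1, let $0<\eta\le1/2$, $J=\lceil\log_2(24/\eta)\rceil$ and $N=\min\{K,(3\cdot2^J)^p\}$. Then $\kappa(\ell_{\rm MS},\eta)\le C\Psi$.*

*(ii) Let $\Omega$ be a ball of diameter one, with $p\ge128$ and $1/K\le\eta\le\eta_0$. There are a finitely supported law of $(x,\omega)$ and scenario maps $f,g$ such that $(f(x),\omega)$ and $(g(x),\omega)$ have the same distribution, while*
$$\mathcal W_1(g)>c\,\Psi\,\mathcal W_2(f)+\eta.$$
*Consequently, $\kappa(\ell,\eta)\ge c\Psi$ for every loss $\ell$.*

*Proof of (i).* If $\mathcal L(g)\le\mathcal L(f)$, then Theorem 1(i) gives
$$\mathbb E_xD(\mathbb P_{\omega|x},\nu_{g(x)})\le\mathbb E_xD(\mathbb P_{\omega|x},\nu_{f(x)})\le\mathcal W_2(f)^2.$$
Theorem 1(ii) and Jensen's inequality yield $\mathcal W_1(g)\le38\sqrt{(J+2)\log N}\,\mathcal W_2(f)+\eta$. ∎

Part (ii) is proved in Sections OS-2 and OS-3. An observer runs through a cycle of learning and forgetting, and the context records a random step of the cycle. The map $f$ reports the observer's belief after the step, and $g$ reports the belief before it. The two are indistinguishable on average, but $f$ errs only on forgetting steps and $g$ only on learning steps. We arrange for forgetting to be rare and to act at the finest scale, while learning acts at all scales at once.

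### 4.2 Kernel Losses and Other Wasserstein Orders

For a positive semidefinite kernel $k$, the loss used in [1] is
$$\ell_{\rm MMD}(\zeta_{1\ldots K},\omega)=\frac1{K^2}\sum_{i,j}k(\zeta_i,\zeta_j)-\frac2K\sum_ik(\zeta_i,\omega).$$

**Proposition 3.** *Let $\Omega$ be a ball of diameter one, with $2\le K\le2^p$ and $\eta\le1/32$. Then $\kappa(\ell_{\rm MMD},\eta)\ge\sqrt K/32$ for every kernel.*

Definition 1 compares an error of order one with a benchmark of order two. The next result shows that neither order can be improved.

**Proposition 4.** *Let $\Omega$ be a ball of diameter one and let $K\ge2^{12}$. There are a joint law and maps $f,g$ such that $(f(x),\omega)$ and $(g(x),\omega)$ have the same distribution and, for every $q\ge1$,*
$$\mathcal W_q(f)^q\le\frac3K,\qquad\mathcal W_q(g)^q\ge\frac1{32\sqrt K}.$$

Suppose that the orders $(1,2)$ in Definition 1 are replaced by $(a,b)$ with $b<2a$. At tolerance $1/K$, every loss then has a factor of order at least $K^{1/b-1/(2a)}$. Both propositions are proved in Section OS-4.

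### 4.3 Finite-Sample Guarantees

Let $\mathcal F$ be a class of scenario maps. Suppose it has a $1/n$-net of finite size $\mathcal N_n$ in the metric $\sup_x\max_k\|f_k(x)-f'_k(x)\|$. Let $\hat{\mathcal L}$ be the empirical risk of (MS) with $N=K$ and $J=\lceil\log_2n\rceil$. Write $\varepsilon_{\rm opt}(f)=\hat{\mathcal L}(f)-\inf_{\mathcal F}\hat{\mathcal L}$ for the training suboptimality.

**Theorem 5.** *Under Assumptions 1 and 2, let $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\hat f\in\mathcal F$ satisfies*
$$\mathcal W_1(\hat f)\le C\sqrt{\log K\,\log n}\,\left[\inf_{f\in\mathcal F}\mathcal W_2(f)+\sqrt{\varepsilon_{\rm opt}(\hat f)+\frac{\log(2\mathcal N_n/\delta)}{n}}\right],$$
*where $C$ is an absolute constant. On the same event, in every 2SP with $L$-Lipschitz recourse, any optimal solution computed from the scenarios $\hat f(x)$ has expected regret at most $2L$ times the right-hand side.*

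The proof is in Section OS-5. The set $\mathcal Y$ and the cost $h$ are arbitrary, and ties may be broken in any way. The dimension $p$ enters only through the size and accuracy of $\mathcal F$. The theorem does not remove the quantization error in $\inf_f\mathcal W_2(f)$, which is of order at least $K^{-1/p}$ for full-dimensional distributions.

## 5 Conclusion

Scenario maps can be trained for Wasserstein accuracy from joint samples by minimizing one inexpensive loss. The price is the logarithmic factor $\Psi$, and in the range of Theorem 2(ii) every loss pays it.

Several questions remain. We have not determined the optimal factor for $p<128$ or for tolerances far below $1/K$. The lower bounds concern $W_1$, which is the worst case over Lipschitz programs, so a loss designed for one program may do better on that program. The constants are not optimized, training is nonconvex, and we have not evaluated the loss numerically.

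# Online Supplement (OS)

## OS-1 Proof of Theorem 1

### Filtering identities

Let $\gamma_s=\mathsf N(0,I/s)$ and $\mathrm{KL}_s(P,\nu)=\mathrm{KL}(P*\gamma_s\,\|\,\nu*\gamma_s)$. Expanding the Gaussian densities gives
$$\ell_s(\nu,\omega)=\tfrac2s\mathrm{KL}_s(\delta_\omega,\nu),\qquad \mathbb E_{\omega\sim P}[\ell_s(\nu,\omega)-\ell_s(P,\omega)]=\tfrac2s\mathrm{KL}_s(P,\nu).\tag{2}$$
Hence $(J+2)D(P,\nu)=D_0+D_1$, where
$$D_0=\mathbb E_{\omega\sim P}\operatorname{dist}(\omega,\operatorname{supp}\nu)^2,\qquad D_1=\sum_{j=0}^J\frac2{s_j}\mathrm{KL}_{s_j}(P,\nu).$$
Joint convexity of relative entropy, applied to an optimal coupling, gives $\frac2s\mathrm{KL}_s\le W_2^2$. Also $D_0\le W_2^2$, and Gaussian convolution is injective. This proves part (i) and shows that $0\le\ell_{\rm MS}\le1$.

For a probability measure $\mu$ on $\Omega$, let $\mathbf P_\mu$ and $\mathbf E_\mu$ refer to the following model. We draw $X\sim\mu$ and observe $\theta_t=tX+\beta_t$, where $\beta$ is an independent Brownian motion. Let $(\mathcal G_t)$ be the filtration of $\theta$, and put
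$$\Phi^\mu_t=\int e^{\langle\theta_t,\zeta\rangle-t\|\zeta\|^2/2}\mu(d\zeta),\qquad \mu_t(d\zeta)=\frac{e^{\langle\theta_t,\zeta\rangle-t\|\zeta\|^2/2}}{\Phi_t^\mu}\mu(d\zeta),\qquad a^\mu_t=\int\zeta\,d\mu_t.$$

We use three standard facts [21, Chapter 7]. Here $\tau$ is any bounded $(\mathcal G_t)$-stopping time.

- On $\mathcal G_\tau$, the density of $\mathbf P_\mu$ with respect to Wiener measure is $\Phi^\mu_\tau$.
- Under $\mathbf P_\mu$, the conditional law of $X$ given $\mathcal G_\tau$ is $\mu_\tau$.
- Under $\mathbf P_\mu$, the process $\theta_t-\int_0^ta^\mu_v\,dv$ is a $(\mathcal G_t)$-Brownian motion.

Let $\Lambda_t=\Phi^P_t/\Phi^\nu_t$. Since $\Lambda_s$ depends only on $\theta_s$, the quantity $\mathbf E_P\log\Lambda_s$ equals both $\mathrm{KL}_s(P,\nu)$ and the relative entropy on $\mathcal G_s$. Itô's formula gives $d\log\Phi^\mu_t=\langle a^\mu_t,d\theta_t\rangle-\frac12\|a^\mu_t\|^2dt$. This yields Verdú's identity
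$$\mathrm{KL}_s(P,\nu)=\frac12\int_0^s\mathbf E_P\|a^P_t-a^\nu_t\|^2dt.\tag{3}$$

We now prove (ii). Fix a 1-Lipschitz function $\phi$ on $\Omega$, and write $\mu(\phi)=\int\phi\,d\mu$. Itô's formula also gives
$$d\nu_t(\phi)=\langle c_t,\ d\theta_t-a^\nu_t\,dt\rangle,\qquad c_t=\int\phi(\zeta)(\zeta-a_t^\nu)\,\nu_t(d\zeta).\tag{4}$$

Put $\epsilon=2^{-J}$, and let $\pi$ map each point to a nearest center of the covering balls. For $t\le s_J$, let $\bar s(t)=\min\{s_j:s_j\ge t\}$. Then $\bar s(t)\le s_0+4t$ and $1/\bar s(t)\le\sum_j\mathbf 1\{t\le s_j\}/s_j$. By (3),
$$\int_0^{s_J}\frac{\mathbf E_P\|a^P_t-a^\nu_t\|^2}{\bar s(t)}\,dt\le D_1.\tag{5}$$
We stop when the likelihood ratio doubles:
$$\tau=\min\big\{s_J,\ \inf\{t:\Lambda_t=2\}\big\}.$$

### Step 1: The drift before stopping

Under $\mathbf P_\nu$, the process (4) is a martingale. Hence $V(t)=\mathbf E_\nu\operatorname{Var}_{\nu_t}(\phi)$ satisfies $V'(t)=-\mathbf E_\nu\|c_t\|^2$. Because $\phi$ is 1-Lipschitz, $V(0)\le1/4$ and $V(t)\le\mathbf E_\nu\|X-a^\nu_t\|^2$.

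Let $\upsilon$ be uniform on the centers. Keeping only the atom $\pi\omega$ in the definition of $\ell_{s_J}$ gives $\ell_{s_J}(\upsilon,\omega)\le2\log N/s_J+\epsilon^2$ for $\omega\in\operatorname{supp}\nu$. By (2) and (3),
$$\int_0^{s_J}V\,dt\le s_J\int\ell_{s_J}(\nu,\omega)\,\nu(d\omega)\le s_J\int\ell_{s_J}(\upsilon,\omega)\,\nu(d\omega)\le3\log N.$$
Since $\Lambda_t\le2$ for $t\le\tau$, a change of measure and integration by parts give
$$\mathbf E_P\int_0^\tau\bar s(t)\|c_t\|^2dt\le2\int_0^{s_J}(s_0+4t)\,\mathbf E_\nu\|c_t\|^2dt\le2s_0V(0)+8\int_0^{s_J}V\,dt\le25\log N.$$
Now (4), (5) and Cauchy–Schwarz imply
$$\mathbf E_P\,\nu_\tau(\phi)-\nu(\phi)=\mathbf E_P\int_0^\tau\langle c_t,a^P_t-a^\nu_t\rangle\,dt\le5\sqrt{D_1\log N}.\tag{6}$$

### Step 2: Early stopping is unlikely

For $j<J$, let $\alpha_j=\mathbf P_P(\tau\le s_j)$. On this event $\Lambda_\tau=2$, so it has $\mathbf P_\nu$-probability $\alpha_j/2$. Data processing and the inequality $a\log(a/b)\ge a-b$ give
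$$\mathrm{KL}_{s_j}(P,\nu)\ge\alpha_j(\log2-\tfrac12)\ge\alpha_j/6.$$
Therefore
$$\mathbf E_P\frac1{\bar s(\tau)}\le\frac1{s_J}+\sum_{j<J}\frac{\alpha_j}{s_j}\le\frac1{s_J}+3D_1.\tag{7}$$

### Step 3: The error at the stopping time

Under $\mathbf P_P$, draw $X'$ from $\nu_\tau$, conditionally on $(X,\theta)$. Put
$$e=\|X-\pi X\|+\|X'-\pi X'\|\le\operatorname{dist}(X,\operatorname{supp}\nu)+2\epsilon.$$
Let $u=\pi X-\pi X'$ if this vector has norm at least $2e$, and let $u=0$ otherwise. Then $u$ takes at most $N^2$ values, and
$$\|u\|\le1,\qquad\|X-X'\|\le\|u\|+3e,\qquad\langle u,X-X'\rangle\ge\|u\|^2/2.$$

For a fixed vector $v$, let $\mathcal E(v,\zeta)=\exp(\langle v,\theta_\tau-\tau\zeta\rangle-\tau\|v\|^2/2)$. Optional stopping gives $\mathbf E_\mu\mathcal E(v,X)=1$ for every $\mu$. Moreover,
$$\mathbf E_P\,\mathcal E(v,X')=\mathbf E_\nu\Big[\Lambda_\tau\int\mathcal E(v,\zeta)\,\nu_\tau(d\zeta)\Big]\le2\,\mathbf E_\nu\,\mathcal E(v,X)=2.$$
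Summing over the possible values of $u$ gives $\mathbf E_P\mathcal E(u/4,X')\le2N^2$ and $\mathbf E_P\mathcal E(-u/4,X)\le N^2$. Take logarithms, apply Jensen's inequality to both, and add. The terms in $\theta_\tau$ cancel, leaving
$$\frac1{16}\mathbf E_P\big[\tau\|u\|^2\big]\le\mathbf E_P\Big[\frac\tau4\langle u,X-X'\rangle-\frac\tau{16}\|u\|^2\Big]\le\log(2N^4)\le5\log N.$$
Thus $\mathbf E_P[\bar s(\tau)\|u\|^2]\le321\log N$. By (7) and Cauchy–Schwarz, $\mathbf E_P\|u\|\le18\epsilon+32\sqrt{D_1\log N}$. It follows that
$$P(\phi)-\mathbf E_P\,\nu_\tau(\phi)\le\mathbf E_P\|X-X'\|\le32\sqrt{D_1\log N}+3\sqrt{D_0}+24\epsilon.\tag{8}$$

Add (6) and (8), and take the supremum over $\phi$. Kantorovich duality gives
$$W_1(P,\nu)\le37\sqrt{D_1\log N}+3\sqrt{D_0}+24\epsilon\le38\sqrt{(D_0+D_1)\log N}+24\epsilon,$$
where the last step uses $37^2+9/\log2<38^2$. ∎

## OS-2 Scenario Maps That No Loss Can Separate

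Let $\omega\in\Omega$ and *records* $R_0,\dots,R_T$ be finitely valued random variables. Suppose that each step $u\in\{1,\dots,T\}$ is of one of two types. In a *learning* step, $R_{u-1}$ is a function of $R_u$. In a *forgetting* step, $R_u$ is a function of $R_{u-1}$. Let $\mu_u$ be the conditional law of $\omega$ given $R_u$.

**Lemma 1.** *Suppose that $\mu_0=\mu_T$ and that each $\mu_u$ has at most $M$ atoms. There are a finitely valued context $x$ and maps $f,g$ such that $(f(x),\omega)$ and $(g(x),\omega)$ have the same law and, for $q\geq 1$,*
$$\mathcal W_q(f)\le\Big(\frac1T\sum_{u\ \rm forgetting}\mathbb E\,W_q^q(\mu_{u-1},\mu_u)\Big)^{1/q}+\Big(\frac MK\Big)^{1/q},$$
$$\mathcal W_1(g)\ge\frac1T\sum_{u\ \rm learning}\mathbb E\,W_1(\mu_{u-1},\mu_u)-\frac MK.$$

*Proof.* Fix a rule that turns a measure $\mu$ with at most $M$ atoms into a $K$-tuple $[\mu]$. It rounds each weight down to a multiple of $1/K$ and gives the remainder to one atom. This moves mass at most $M/K$, so it changes $\mu$ by at most $(M/K)^{1/q}$ in $W_q$.

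Let $U$ be uniform on $\{1,\dots,T\}$ and independent of everything else. Let $x$ consist of $U$ and the more informative of $R_{U-1}$ and $R_U$. Set $f(x)=[\mu_U]$ and $g(x)=[\mu_{U-1}]$. Their joint laws with $\omega$ agree because $\mu_0=\mu_T$. The true conditional law is $\mu_U$ on learning steps and $\mu_{U-1}$ on forgetting steps. The triangle inequality gives both bounds. ∎

A *noisy copy of strength $\alpha$* of a sign $\sigma\in\{-1,1\}$ is the product of $\sigma$ with an independent sign of mean $\alpha$.

**Lemma 2.** *Let $\sigma$ be a uniform sign, and let $\hat\sigma$ be its conditional mean given $k\le1/(4\alpha^2)$ noisy copies of strength $\alpha$. Then $\mathbb E\hat\sigma^2\le1/2$. For a further copy $\xi$, the conditional mean of $\xi(\sigma-\hat\sigma)$ given the earlier copies is $\alpha(1-\hat\sigma^2)$.*

*Proof.* Each copy has mutual information at most $\alpha^2$ with $\sigma$, since relative entropy is at most the $\chi^2$-divergence. The copies are conditionally independent, so together they have mutual information at most $k\alpha^2$. Pinsker's inequality gives $\mathbb E\hat\sigma^2\le2k\alpha^2$. The last claim follows by first conditioning on $\sigma$. ∎

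## OS-3 Proof of Theorem 2(ii)

Center $\Omega$ at the origin, and set
$$H=\big\lfloor\tfrac16\log_2(1/\eta)\big\rfloor,\qquad B=\Big\lfloor\min\Big\{\frac p{128},\frac{\log_2K}{6H}\Big\}\Big\rfloor,\qquad m=2^H.$$
For small $\eta_0$, the hypotheses give $H\ge2$, $B\ge1$, $K\ge2^{6BH}$ and $H\sqrt B\ge c'\Psi$ for an absolute constant $c'>0$.

### The records

Let $w=(w_0,\dots,w_{m-1})$ be a uniformly random word over the group $\mathbb A=\{-1,1\}^B$, with coordinatewise multiplication. For $1\le i<m$, let $r(i)$ be the largest power of two dividing $i$, and put
$$\Delta_i=w_i\,w_{i-r(i)}.$$
For each $t\geq1$, the list $(w_0,\Delta_1,\dots,\Delta_{t-1},w_t,\dots,w_{m-1})$ is a bijective image of $w$. Its entries are therefore independent and uniform.

At time $t$, call the index $i$

- *active* if $i+2r(i)\le t<i+3r(i)$;
- *settled* if $t\ge i+3r(i)$.

Distinct active indices have distinct values of $r(i)$. This schedule resembles the exponential histograms of [22].

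The initial record is $w$. Each epoch $t=1,\dots,m$ has $B+2$ steps.

1. Erase the letter $w_{t-1}$.
2. For $b=1,\dots,B$ in turn, take one step that appends, for every active $i$, a noisy copy of the bit $\Delta_{i,b}$ of strength $1/(2\sqrt{r(i)})$.
3. Append $\Delta_i$ for every $i$ that is settled at time $t+1$. If $t=m$, append all of $w$.

There are $T=m(B+2)$ steps. The $m$ erasures are forgetting steps, and the others are learning steps. The first and last records both determine $w$.

### The words compatible with a record

Fix a record in epoch $t$, after the erasure and before item 3. Let $\mathcal S$ be the set of words compatible with it.

Call a dyadic interval $[a,a+r)\subset[0,t)$ *rigid* if every $i$ with $a<i<a+r$ is settled. Every index strictly inside a dyadic interval satisfies
$$r(i)\le r/2,\qquad a\le i-r(i),\qquad i+r(i)\le a+r.\tag{9}$$
So on a rigid interval, every letter of a word in $\mathcal S$ is a known multiple of the first letter. The maximal rigid intervals partition $[0,t)$, and we call them *blocks*.

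Let $i$ be active or settled, and put $r=r(i)$. By (9), every index $i'$ strictly inside $[i-r,i)$ or $[i,i+r)$ satisfies $i'+3r(i')\le i+2r\le t$. Both intervals are therefore rigid. This has two consequences.

(a) If $i$ is active, these two intervals are blocks. Two words in $\mathcal S$ with different values of $\Delta_i$ thus differ on a block of length $r(i)$.

(b) There are at most four blocks of each length $r$, and none of length $m$. Indeed, $m/2$ is never settled. A block of length $r<m$ is half of a dyadic interval, whose midpoint $i\le t$ is an odd multiple of $r$. By maximality $i$ is not settled, so $t-3r<i\le t$. This leaves at most two choices of $i$.

By (b), every record in the cycle is compatible with at most $M=2^{4BH}$ words. In particular, $M/K\le2^{-2BH}\le1/(Bm)$.

### Embedding the words in $\Omega$

Let $\Gamma_{k,a}\sim\mathsf N(0,I/(pm))$ be independent for $0\le k<m$ and $a\in\mathbb A$, and independent of $w$ and the records. Put
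$$\iota_0(w)=\sum_k\Gamma_{k,w_k},\qquad\iota(w)=\Pi(\iota_0(w))/512,$$
where $\Pi$ is the projection onto the ball of radius $256$. For each realization of $\Gamma$, we apply Lemma 1 to $\omega=\iota(w)$.

**Lemma 3.** *Fix $\mathcal S$ as above and a power of two $r<m$, and put $\rho=\sqrt{r/m}$. With probability at least $1/2$ over $\Gamma$, we have $\|\iota(w)-\iota(w')\|\ge2^{-13}\rho$ for all $w,w'\in\mathcal S$ that differ on a block of length at least $r$.*

*Proof.* On $\mathcal S$ we can write $\iota_0(w)=V_0+\sum_IV_{I,w_{\min I}}$, summing over blocks $I$. The vector $V_0$ comes from the known letters and has $\mathbb E\|V_0\|\le1$. The vectors $V_{I,a}$ are independent centered Gaussians with covariance $|I|/(pm)$ times the identity.

Gaussian concentration gives
$$\mathbb E\max_a\|V_{I,a}\|\le\big(1+\sqrt{2B\log2/p}\big)\sqrt{|I|/m}\le2\sqrt{|I|/m}.$$
By (b) and a geometric sum,
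$$\mathbb E\sum_{|I|\le l}\max_a\|V_{I,a}\|\le28\sqrt{l/m}.$$
By Markov's inequality, each of the following fails with probability at most $1/8$.

- All points of $\iota_0(\mathcal S)$ have norm at most $256$.
- The blocks of length at most $2^{-28}r$ contribute at most $\rho/16$ in norm to every difference $\iota_0(w)-\iota_0(w')$.

It remains to treat the longer blocks. Consider the pairs whose longest differing block has length $2^kr$, with $k\ge0$. The contribution of the longer blocks is determined by the first letters of both words on at most $4(k+28)$ blocks. It is thus one of at most $2^{8B(k+28)}$ Gaussian vectors, each with covariance $v/p$ times the identity for some $v\ge2^k\rho^2$.

The Chernoff bound for $\chi^2_p$ shows that such a vector has norm at most $\delta\sqrt v$ with probability at most $(2\delta)^p$. The probability that any of them has norm at most $\rho/8$ is therefore at most
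$$\sum_{k\ge0}2^{8B(k+28)}\,2^{-(2+k/2)p}\le\sum_{k\ge0}2^{-32B-56kB}<\frac18,$$
because $p\ge128B$.

Outside the three exceptional events, $\Pi$ fixes $\iota_0(\mathcal S)$ and the relevant differences have norm at least $\rho/16$. Dividing by $512$ proves the claim. ∎

### Forgetting is cheap

Every index that is active or settled at time $t$ is at most $t-2$. Hence $w_{t-1}$ is independent of the other letters and the rest of the record, taken together. Erasing it simply redraws that letter uniformly.

Changing one letter changes $\iota$ by at most $2/m$ in mean square over $\Gamma$. Lemma 1 and Jensen's inequality give
$$\mathbb E_\Gamma\,\mathcal W_2(f)\le\sqrt{\frac2{(B+2)m}}+\frac1{\sqrt{Bm}}\le\frac3{\sqrt{Bm}}.\tag{10}$$

### Learning acts at all scales

Consider the step $u$ that appends noisy copies $\xi_i$ of the bits $\Delta_{i,b}$. Let $\mathcal S$ be the set of words compatible with $R_{u-1}$. Let $\mathcal I$ be the set of active $i$ for which the conclusion of Lemma 3 holds with $r=r(i)$. For $w'\in\mathcal S$, define
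$$\phi(\iota(w'))=2^{-16}\sum_{i\in\mathcal I}\sqrt{r(i)/m}\ \xi_i\,\Delta_{i,b}(w').$$

Suppose that two words differ in some summand, and let $r$ be the largest $r(i)$ among those summands. The values $r(i)$ are distinct powers of two, so the two sums differ by at most
$$2^{-16}\cdot\frac{2}{1-2^{-1/2}}\sqrt{r/m}\le2^{-13}\sqrt{r/m}.$$
By (a) and the definition of $\mathcal I$, the images of the words are at least this far apart. Hence $\phi$ is well defined and 1-Lipschitz on $\iota(\mathcal S)$, which carries both $\mu_{u-1}$ and $\mu_u$.

Let $\hat\Delta_i=\mathbb E[\Delta_{i,b}\mid R_{u-1}]$. By independence, it depends only on the earlier copies of that bit, and there are fewer than $r(i)$ of them. Lemma 2 gives
$$\mathbb E\big[\mu_u(\phi)-\mu_{u-1}(\phi)\ \big|\ R_{u-1},\Gamma\big]=\frac{2^{-17}}{\sqrt m}\sum_{i\in\mathcal I}(1-\hat\Delta_i^2).$$
Given the record, each active index lies in $\mathcal I$ with probability at least $1/2$. Also $\mathbb E\hat\Delta_i^2\le1/2$. Averaging over $\Gamma$ and the records,
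$$\mathbb E\,W_1(\mu_{u-1},\mu_u)\ge2^{-19}m^{-1/2}\cdot\#\{i\text{ active at time }t\}.$$

For each of the $H-1$ powers of two $r\le m/4$, consider the indices $(2k+1)r$ with $0\le k\le m/(2r)-2$. Each is active in $r$ epochs, for a total of $m/2-r\ge m/4$. Every epoch has $B$ steps of the kind just analyzed, so Lemma 1 gives
$$\mathbb E_\Gamma\,\mathcal W_1(g)\ge\frac{B(H-1)}{4(B+2)}\cdot\frac{2^{-19}}{\sqrt m}-\frac1m\ge\frac{2^{-24}H}{\sqrt m}-\frac1m.\tag{11}$$

### Conclusion of the proof

We have $\eta\le1/m$. Choose $\eta_0$ so small that $2/m<2^{-25}H/\sqrt m$, and put $\kappa_0=2^{-25}H\sqrt B/3$. By (10) and (11),
$$\mathbb E_\Gamma\big[\mathcal W_1(g)-\kappa_0\mathcal W_2(f)-\eta\big]>0.$$
Some realization of $\Gamma$ therefore gives the required instance. Since $(f(x),\omega)$ and $(g(x),\omega)$ have the same law, $\mathcal L(f)=\mathcal L(g)$ for every loss. ∎

## OS-4 Proofs of Propositions 3 and 4

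*Proof of Proposition 3.* By a volume argument, $\Omega$ contains $2^p$ points at mutual distance at least $1/4$. Let $\omega$ be uniform on $K$ of them and independent of $x$. The context supplies the randomness for two maps.

- The map $g$ lists $K$ independent uniform draws from these points.
- The map $f$ lists all $K$ points with probability $1-1/K$. Otherwise it repeats one uniform draw $K$ times.

Let $v$ be the variance of $k(\cdot,\omega)$ in the reproducing kernel Hilbert space. Both maps have expected squared MMD equal to $v/K$, so their risks agree. However, $\mathcal W_2(f)\le K^{-1/2}$. The mass at each point missed by $g$ must move at least $1/4$, so $\mathcal W_1(g)\ge\frac14(1-1/K)^K\ge1/16$. Hence $\kappa(\ell_{\rm MMD},\eta)\ge(1/16-\eta)\sqrt K$. ∎

*Proof of Proposition 4.* Let a uniform sign $\sigma$ select one of two points at distance one. For $0\le u\le K$, let $R_u$ contain the first $u$ noisy copies of $\sigma$, of strength $\alpha=1/(2\sqrt K)$. Let $R_{K+1}$ be empty. Write $\hat\sigma_u=\mathbb E[\sigma\mid R_u]$. By Lemma 2, each learning step has
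$$\mathbb E\,W_1(\mu_{u-1},\mu_u)=\tfrac12\mathbb E|\hat\sigma_u-\hat\sigma_{u-1}|\ge\tfrac12\mathbb E[\xi_u(\sigma-\hat\sigma_{u-1})]\ge\alpha/4.$$
Lemma 1 with $M=2$ gives $\mathcal W_1(f)\le3/K$ and
$$\mathcal W_1(g)\ge\frac1{16\sqrt K}-\frac2K\ge\frac1{32\sqrt K}.$$
All measures involved are supported on the two points, where $W_q^q=W_1$. ∎

## OS-5 Proof of Theorem 5

Define
$$Y_f=\ell_{\rm MS}(\nu_{f(x)},\omega)-\ell_{\rm MS}(\mathbb P_{\omega|x},\omega)\in[-1,1].$$
By Theorem 1(i), $0\le\mathbb EY_f\le\mathcal W_2(f)^2$.

**Variance.** By (2) and (3), $\ell_s(\nu,\omega)=\frac1s\int_0^s\mathbf E_{\delta_\omega}\|\omega-a^\nu_t\|^2dt$. All posterior means lie in $\Omega$, so
$$|\ell_s(\nu,\omega)-\ell_s(P,\omega)|^2\le\frac4s\int_0^s\mathbf E_{\delta_\omega}\|a^\nu_t-a^P_t\|^2dt.$$
The average of the right-hand side over $\omega\sim P$ is $\frac8s\mathrm{KL}_s(P,\nu)$, which is four times the excess risk of $\ell_s$. For the remaining term of (MS), $\operatorname{dist}^4\le\operatorname{dist}^2$. Jensen's inequality over the $J+2$ terms gives $\mathbb EY_f^2\le4\,\mathbb EY_f$.

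**Lipschitz continuity.** Move each of the $K$ scenarios by at most $\rho$. Log-sum-exp is 1-Lipschitz in the maximum norm, and the expected maximum of $K$ absolute standard Gaussians is at most $\sqrt{2\log(2K)}$. For $s\ge\log K$, the loss $\ell_s$ therefore changes by at most
$$2\rho\sqrt{2\log(2K)/s}+2\rho\le6\rho.$$
The distance term changes by at most $2\rho$. Thus $\ell_{\rm MS}$ changes by at most $6\rho$.

**Concentration.** Put $z=\log(2\mathcal N_n/\delta)$, and let $\hat{\mathbb E}$ denote the sample average. Apply Bernstein's inequality and a union bound. With probability at least $1-\delta$, every $f$ in the net satisfies
$$|\hat{\mathbb E}Y_f-\mathbb EY_f|\le\sqrt{\frac{8z\,\mathbb EY_f}n}+\frac{4z}{3n}\le\frac12\mathbb EY_f+\frac{6z}n.$$
By the Lipschitz bound, the outer inequality extends to all of $\mathcal F$ with $6z$ replaced by $6z+15$. For all $\hat f,f\in\mathcal F$, it follows that
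$$\mathbb EY_{\hat f}\le3\,\mathcal W_2(f)^2+2\,\varepsilon_{\rm opt}(\hat f)+\frac{24z+60}n.$$
Theorem 1(ii) and Jensen's inequality give
$$\mathcal W_1(\hat f)\le38\sqrt{(J+2)\log K\cdot\mathbb EY_{\hat f}}+\frac{24}n.$$
Combining the last two displays proves the first claim. The regret bound follows by taking expectations in (1). ∎
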